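# The exponential capacity of symmetric templates in continuous-time cellular neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A continuous-time Cellular Neural Network (CNN) with symmetric 3×3 templates has eleven weights, whatever the size of the array. Without feedback between cells it is a perceptron, limited to linearly separable functions. This paper asks what replaces that limit when feedback is present. For each $n$, a binary image is constructed with $O(n)$ pixels, $n$ of them free, such that every Boolean function of the free pixels occurs as the steady-state output of one cell. Only the threshold depends on the function. The weights are bounded and satisfy the usual conditions for complete stability and bipolarity, and the initial state is all white. Consequently the Vapnik–Chervonenkis dimension on square binary images with $N$ pixels is $2^{\Theta(N)}$, and any learning algorithm needs exponentially many training images in the worst case. The results allow unrestricted weight precision and settling time.

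**Key words** Cellular neural networks · Template learning · Boolean functions · Vapnik–Chervonenkis dimension

## 1 Introduction

The CNN of Chua and Yang (1988), on an $M\times M$ array with nearest-neighbor connections, obeys

$$\dot x_{i,j}=-Ax_{i,j}+\sum_{k,l\in\{-1,0,1\}}\big(w_{k,l}\,y_{i+k,j+l}+z_{k,l}\,u_{i+k,j+l}\big)+I,\tag{1}$$

$$y_{i,j}=\tfrac12\big(|x_{i,j}+1|-|x_{i,j}-1|\big).\tag{2}$$

Here $x$, $y$ and $u$ are the state, the output and the input image. Inputs and outputs outside the array have arbitrary fixed values in $[-1,1]$. All inputs in this paper are binary: $+1$ is black and $-1$ is white. Multiplying the weights by $A>0$ rescales time, so we take $A=1$.

Suppose that $w_{k,l}=w_{-k,-l}$, which is the standard condition for complete stability, and that $z_{k,l}=z_{-k,-l}$. The network is then specified by

$$[\,a_1\ a_2\ a_3\ a_4\ a_5\ \ b_1\ b_2\ b_3\ b_4\ b_5\ \ I\,]^T\in\mathbb R^{11}.\tag{3}$$

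The $a$'s are feedback weights and the $b$'s are input weights. Indices 1 and 3 denote the diagonal directions, 2 the vertical, 4 the horizontal and 5 the cell itself. The inequality $a_5>1$ is the bipolarity condition.

Güzeliş, Karamahmut and Genç (1999) train this vector with their Recurrent Perceptron Learning Algorithm (RPLA). They point out that the number of weights is small. They also observe that for $a_1=\dots=a_4=0$ the algorithm becomes the perceptron rule, for which linear separability decides what can be learned. This suggests a question: how much can the same eleven weights represent when the four couplings are switched on?

In the closest models the answer is very little. An uncoupled cell started at $-1$ computes a threshold function of five sums of pixels, so its Vapnik–Chervonenkis (VC) dimension is at most 6. In a discrete-time CNN with binary data, only finitely many neighborhoods can occur, and the number of realizable maps is bounded independently of the array size. See Magnussen and Nossek (1994) for such counting, and Utschick and Nossek (1994) for learning theory in that model. In continuous time, Vilasís-Cardona and Vinyoles-Serra (2005) describe the steady-state map of two cells. Greater power has been obtained by changing the cell (Dogaru et al. 1997) or by running a stored program of templates (Crounse and Chua 1995).

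Other relevant results concern general recurrent networks. Siegelmann and Sontag (1994) store an arbitrary table in a real weight of an asymmetric discrete-time network and read it out with an expanding map; see Koiran and Sontag (1998) for VC bounds. Šíma and Orponen (2003a, b) obtain exponential transients and simulate binary networks in symmetric continuous-time networks. They use a hierarchy of scales to give symmetric connections a direction. Their simulation is digital, and each connection has its own weight. We borrow both the expanding map and the hierarchy of scales, as well as the use of repeated folding to generate exponentially many oscillations (Telgarsky 2016). We know of no earlier exponential capacity bound for Eqs. 1–3.

We show that, for a fixed fraction of the pixels, feedback removes every restriction on the Boolean function. The image acts as a wiring diagram for a clock and a small analog memory. A truth table enters the memory through the threshold, and the free pixels decide how many entries are discarded before one is read.

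Section 2 states the result and its consequences for learning. Section 3 derives reduced dynamics for a class of images. The image is built in Sect. 4 and programmed in Sect. 5. Section 6 determines the steady-state output.

## 2 Capacity of completely stable CNNs

Put $\nu=5/\sqrt2$. For $\theta\in[0,1]$ and small $\varepsilon,\delta>0$, consider the weights

$$a=(\varepsilon,-\nu\varepsilon,\varepsilon,1,2),\qquad b=(\delta,\tfrac12\delta,\delta,4\delta,5),\qquad I=-2+(4-2\nu)\varepsilon-(6+\theta)\delta.\tag{4}$$

The initial state is $x(0)\equiv-1$.

**Theorem 1** *There is an absolute constant $C_*$ with the following property. For all $n\ge1$ and $M\ge C_*\sqrt n$, there are a binary $M\times M$ image with $n$ marked pixels, a cell $o$, and numbers $0<\delta<\varepsilon<1/100$ as follows. Let $u^\sigma$, for $\sigma\in\{0,1\}^n$, be the image whose $i$th marked pixel is black exactly when $\sigma_i=1$. For every $F:\{0,1\}^n\to\{-1,1\}$ there is a $\theta\in[0,1]$ such that the weights in Eq. 4 give*

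$$y_o(\infty)=F(\sigma)\quad\text{on input }u^\sigma,\text{ for every }\sigma.$$

*The same outputs are obtained throughout a neighborhood of this weight vector in $\mathbb R^{11}$.*

Below, $N=M^2$ is large and $n=\lfloor N/C_*^2\rfloor$.

**Corollary 1** *As the weights in Eq. 3 vary with $a_5>1$, the classifiers $u\mapsto\operatorname{sgn}y_o(\infty)$ on binary images have VC dimension $2^{\Theta(N)}$. This holds even if only the threshold varies, with the other weights fixed as in Theorem 1.*

*Proof* The $2^n$ images $u^\sigma$ are shattered, and there are only $2^N$ binary images. ∎

**Corollary 2** *Suppose a possibly randomized learner obtains its information about a target template in $m$ rounds, with at most $B$ bits per round. Suppose that, for every target of the form in Eq. 4, with probability at least $1/2$ it finally predicts $y_o(\infty)$ correctly on three quarters of the images $u^\sigma$. Then $mB\ge2^{n-3}-1$.*

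*Proof* Choose $F$ uniformly, with a corresponding target from Theorem 1, and fix the learner's random choices. At most $2^{mB}$ final rules are possible. By Hoeffding's inequality, each agrees with $F$ on three quarters of the images with probability at most $\exp(-2^{n-3})$. Hence $1/2\le2^{mB}\exp(-2^{n-3})$. ∎

A desired binary output image supplies $N$ bits. Thus $2^{\Omega(N)}$ training images are needed, even if the learner chooses them.

Corollary 2 also bounds the iterations of perceptron-type rules such as the RPLA, with prescribed learning rates and outputs read as $\pm1$. Their correction is a signed sum, over mismatching cells, of bounded integer vectors. On the training set $\{u^\sigma\}$ this sum contains $O(N)$ bits. Some training set generated by a template of Eq. 4 therefore requires $2^{\Omega(N)}$ iterations.

High precision is unavoidable in Theorem 1, since $B$-bit weights give only $2^{11B}$ templates. The theorem makes no claim about hardware of fixed accuracy or about typical images.

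## 3 Reduced dynamics on graded images

From now on a single index denotes a cell. Write $s^\pm=\max(\pm s,0)$, $\xi_i=x_i+1$ and $h(s)=\min(s^+,2)$. Let $H$ be the horizontal adjacency matrix. Let $c_{ij}$ be $1$ for diagonal neighbors, $-\nu$ for vertical neighbors and $0$ otherwise.

All our images have a white border. At a white cell, $\xi_i=0$ implies $\dot\xi_i\le-6+O(\varepsilon)$. White cells therefore keep $h(\xi_i)=0$ and can be deleted. The black cells satisfy

$$\dot\xi_i=-\xi_i+\big((2+H)h(\xi)\big)_i+\varepsilon\sum_jc_{ij}h(\xi_j)+\beta_i,\qquad\xi(0)=0,\tag{5}$$

$$\beta_i=\delta\,(8n_h+2n_d+n_v-19-\theta).$$

Here $n_h,n_d,n_v$ count the black horizontal, diagonal and vertical neighbors of $i$. In particular $|\beta_i|\le20\delta$.

A *run* is a maximal horizontal segment of black cells. Runs of length one or two are *short*, and runs of length three are *triples*. A triple is a *source* if its middle cell has $2n_d+n_v>3$. When no run is longer than three, only the middle cell of a source can have $\beta_i>0$.

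An image is *graded* if no run is longer than three and its black cells have integer levels $\ell_i\ge0$ such that:

1. The level is constant on each run.
2. Vertical and diagonal black neighbors differ in level by exactly one.
3. Each triple has a smaller level than all its outside black neighbors.
4. Sources have level zero.

On a triple, $H$ has eigenvalues $\sqrt2,0,-\sqrt2$, with leading eigenvector $\mathbf e=(1,\sqrt2,1)$. Put $\lambda=1+\sqrt2$.

**Lemma 1** *For a source, let $\zeta\in\mathbb R^3$ solve $\dot\zeta=-\zeta+(2+H)\zeta^++\beta/\delta$ with $\zeta(0)=0$. Then $\mu=\lim_{t\to\infty}e^{-\lambda t}\,\mathbf e\cdot\zeta/4$ exists and is continuous in $\theta$. It is positive if the middle bias is positive, and zero otherwise.*

*Proof* Each $\zeta_i\ge-20$, so

$$\tfrac{d}{dt}(\mathbf e\cdot\zeta)=\lambda\,\mathbf e\cdot\zeta+(2+\sqrt2)\,\mathbf e\cdot\zeta^-+\mathbf e\cdot\beta/\delta=\lambda\,\mathbf e\cdot\zeta+O(1).$$

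Thus $\mathbf e\cdot\zeta=4\mu e^{\lambda t}+O(1)$ uniformly in $\theta$, which gives existence and continuity. If $\beta_2>0$, then $\dot\zeta_2\ge\zeta_2+\beta_2/\delta$, so $\mathbf e\cdot\zeta\to\infty$ and $\mu>0$. Otherwise $-20\le\zeta_i\le0$ for all $i$, and $\mu=0$. ∎

We now define the reduced system. Given an amplitude $m_R\ge0$ for each triple $R$, assign *static values* $\bar v=m_R\mathbf e$ to its cells. On short runs, proceed by increasing level and solve

$$\sqrt2\,\bar v_i=\big(J_i+(H\bar v)_i\big)^+,\qquad J_i=\sum_{\ell_j<\ell_i}c_{ij}\bar v_j.$$

The solution is unique and Lipschitz in $m$, by contraction. A run of length one has $\bar v=J^+/\sqrt2$. A run of length two with $J_1\ge0$ has

$$\bar v_2=(J_1+\sqrt2J_2)^+,\qquad\sqrt2\,\bar v_1=J_1+\bar v_2.\tag{6}$$

The amplitudes evolve in a slow time $\tau$ according to

$$m_R'=\Phi_R(m):=\sqrt2\sum_j\omega_{Rj}\bar v_j,\qquad\omega_{Rj}=\sum_{i\in R}\mathbf e_ic_{ij}.\tag{7}$$

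Sources start at their value of $\mu$, and all other triples start at zero. Note that $R$ contributes $\omega_{Rj}m_R$ to $J_j$. With $\kappa=3/\sqrt2$, the possible contacts are as follows.

| Position of cell $j$ | $\omega_{Rj}$ |
|---|---|
| Diagonal to an end of $R$, touching no other cell of $R$ | $1$ |
| Directly above or below an end | $\sqrt2-\nu=-\kappa$ |
| Directly above or below the middle | $2-\sqrt2\nu=-3$ |

Equation 7, and each equation derived from it, is *reflected at zero*. This means that $m\ge0$ is Lipschitz and $m_R'\ge\Phi_R(m)$ almost everywhere, with equality where $m_R>0$. Existence is standard for a Lipschitz field. The excess terms are nonnegative and vanish on positive coordinates. Hence solutions for two fields satisfy

$$|m-\tilde m|'\le|\Phi(m)-\tilde\Phi(\tilde m)|,\tag{8}$$

which gives uniqueness and continuous dependence.

**Lemma 2** *Fix a graded image, $\theta$, and $T>0$. Set*

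$$t_1=4\sqrt2\,T/\varepsilon^2,\qquad\delta=\varepsilon e^{-\lambda t_1},\qquad v_i(t)=\frac{\xi_i(t)}{\delta\varepsilon^{\ell_i}e^{\lambda t}}.$$

*As $\varepsilon\to0$:*

*(a) $v$ is uniformly bounded on $[1/\varepsilon,2t_1]$, and no $\xi_i$ reaches 2 up to time $t_1$.*

*(b) On each triple $R$, we have $v(t)=m_R(T)\mathbf e+o(1)$ uniformly for $t_1\le t\le t_1+1/\varepsilon$, as long as no cell of $R$ has reached $\xi=2$.*

*Proof* Constants may depend on the image and on $T$. Let $g_i=h(\xi_i)/(\delta\varepsilon^{\ell_i}e^{\lambda t})$. Then $0\le g_i\le v_i^+$, with $g_i=v_i^+$ while $\xi_i\le2$. Equation 5 becomes

$$\dot v_i=-(2+\sqrt2)v_i+\big((2+H)g\big)_i+\sum_{\ell_j<\ell_i}c_{ij}g_j+\varepsilon^2\sum_{\ell_j>\ell_i}c_{ij}g_j+\frac{\beta_i}{\delta}\varepsilon^{-\ell_i}e^{-\lambda t}.\tag{9}$$

The first sum is empty on triples.

*Bounds.* Let $N_R$ be the Euclidean norm of $v^+$ on a run $R$. Let $Y(t)$ and $Z(t)$ be the maxima of these norms up to time $t$, over triples and over all runs respectively. Taking the inner product of Eq. 9 with $v^+$ gives, almost everywhere,

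$$\dot N_R\le-(\sqrt2-1)N_R+C\max_{\ell_{R'}<\ell_R}N_{R'}+C\varepsilon^2Z\qquad\text{on short runs},$$

$$\dot N_R\le C\varepsilon^2Z+Ce^{-\lambda t}\qquad\text{on triples}.$$

The last term occurs only for sources. Induction on the level gives $Z\le CY+C\varepsilon^2Z$, so $Z\le CY$ for small $\varepsilon$. Gronwall's inequality now bounds $Y$ and $Z$ up to time $2t_1$. In particular $\xi_i\le C\varepsilon$ up to time $t_1$.

Applying Eq. 9 where $v_i<0$ gives

$$v_i^-\le C_i+20\varepsilon^{-\ell_i}e^{-\lambda t},\tag{10}$$

where $C_i=O(1)$ in general and $C_i=O(\varepsilon^2)$ on triples. This proves (a).

*Triples.* Until a triple reaches $\xi=2$, its equation is

$$\dot v=(H-\sqrt2)v+(2+H)v^-+\varepsilon^2\Big(\sum_jc_{ij}g_j\Big)_{i\in R}+O(\varepsilon^{-\ell_R}e^{-\lambda t}).\tag{11}$$

For $t\ge1/\varepsilon$, the last three terms are $O(\varepsilon^2)$. The matrix $H-\sqrt2$ kills $\mathbf e$ and is negative definite on $\mathbf e^\perp$. With $m_R^\varepsilon=\mathbf e\cdot v/4$, it follows that for $t\ge2/\varepsilon$

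$$v=m_R^\varepsilon\mathbf e+O(\varepsilon^2),\qquad\dot m_R^\varepsilon=O(\varepsilon^2),\qquad m_R^\varepsilon\ge-O(\varepsilon^2).\tag{12}$$

If $R$ is not a source, then $N_R\le C\varepsilon^2t$, so $m_R^\varepsilon(2/\varepsilon)\to0$. On a source, $v\to e^{-\lambda t}\zeta$ on bounded intervals, while Eqs. 10–11 give $|\dot m_R^\varepsilon|\le C(e^{-\lambda t}+\varepsilon^2)$. Hence $m_R^\varepsilon(2/\varepsilon)\to\mu$.

*The limit.* In the time $\tau=\varepsilon^2t/(4\sqrt2)$, the amplitudes are uniformly Lipschitz from $t=2/\varepsilon$ to $t=t_1$. Every subsequence has a further subsequence converging to some $m\ge0$ on $[0,T]$, with the required initial values.

On a short run, $v\mapsto(2+H)v^+$ has Lipschitz constant at most $3<2+\sqrt2$. For a fixed input $J$, the run therefore approaches a unique equilibrium at rate at least $\sqrt2-1$. The positive part of that equilibrium is $\bar v$. Induction on the level shows that $v^+\to\bar v(m(\tau))$ locally uniformly for $0<\tau\le T$.

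Take the inner product of Eq. 11 with $\mathbf e/4$. In slow time, the sum over $j$ converges to $\Phi_R(m)$. The term containing $v^-$ is nonnegative. By Eq. 12 it vanishes, for small $\varepsilon$, on each compact subinterval of $(0,T]$ where $m_R>0$. Thus $m$ solves the reflected Eq. 7. Uniqueness gives convergence of the whole family, and Eq. 12 extends it for a further time $1/\varepsilon$. ∎

## 4 Construction of the image

A *bus* is a list of runs of length one in a common row and at a common level. Their columns must have equal parity and differ by at least four. A bus *carries* a list of nonnegative numbers if its static values are these numbers multiplied by a common positive constant and by $e^{2\tau}$.

The image has three parts: a clock, a program and a memory. Dots in the figures are white pixels.

### 4.1 The clock

```
.1.1.......................
.000.......................
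1.1.1........1.1.....1.1...
.....2.......000.....000...
......3.....1.1.1...1...1..
.......222.......2.......2.
..........3.......3.......3
```
**Fig. 1** The clock. Digits are black pixels labeled by their levels

The triples of level zero are sources. The first two have identical surroundings and middle bias $(2-\theta)\delta$, so they have the same initial amplitude $\mu>0$. The third has middle bias $(1-\theta)\delta$. Write its initial amplitude as $\rho(\theta)\mu$. By Lemma 1, $\rho$ is continuous, $\rho(0)>0$ and $\rho(1)=0$.

Each source has two contacts with $\omega=1$, and its other outside neighbors have static value zero. Therefore it satisfies $m'=2m$. The triple of level 2 is not a source, and it satisfies $m'=2m+\mu e^{2\tau}/2$. Its amplitude is $\mu\tau e^{2\tau}/2$. The static values in the bottom row are thus

$$\frac{\mu e^{2\tau}}{2\sqrt2}\,\big(\tau,\ 1,\ \rho(\theta)\big).$$

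This row is a bus carrying $(\tau,1,\rho(\theta))$.

### 4.2 The program

A *program* is a sequence of instructions on a bounded number of real registers. An instruction forms a linear combination with coefficients from a fixed finite set of rationals, takes a positive part, or multiplies a register by a bit $\sigma_i$. Each bit is used once.

**Lemma 3** *A program with $O(n)$ instructions and nonnegative inputs and outputs can be drawn between two buses, using only short runs, in a graded square of side $O(\sqrt n)$. If the first bus carries the inputs, the second carries the outputs. Only $n$ marked pixels depend on $\sigma$. Blocks of bounded size can be attached above the first bus and below the second.*

*Proof* First let the level rise by one in each row. A *wire* moves one column left or right in each row, and each step divides its value by $\sqrt2$.

A bus can be moved to prescribed columns in the same order. To obtain displacements $\Delta_i$ of equal parity, choose $d\ge\max|\Delta_i|$ of that parity. Move wire $i$ right for $(d+\Delta_i)/2$ rows and left for the rest of the $d$ rows. Each gap changes monotonically, so it stays at least four.

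In the following operations, uninvolved wires are kept at a safe distance.

- To *delete* a wire, end it.
- To *copy* it, blacken both diagonal cells below it and move the two branches apart.
- To *multiply by $\sigma_i$*, make one of its cells the $i$th marked pixel.
- To *add* two consecutive wires, bring them to distance two and use the left part of Fig. 2.
- To *subtract*, use the right part of Fig. 2.

```
a.b        a.b.
.#.        .##.
           ...#
```
**Fig. 2** Addition and subtraction

In the subtraction, the run of length two has $J_1=a+b$ and $J_2=-\nu b$. By Eq. 6 the output is $(a-4b)^+/\sqrt2$. Every other wire passes through the same figure with $b$ omitted. Thus all wires receive the same factor and the same change of parity. The mirror image subtracts in the other direction.

Copying and adding multiply a wire by a positive integer. Multiplying all the other wires by that integer divides the given one, up to the common factor. We therefore obtain positive rational multiples and $(a-b)^+$. Two wires can be exchanged by

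$$(a,b)\to(a,a+b,a+b,b)\to(b,a).$$

Represent each signed register as the difference of two wires. Every instruction is now a block of bounded size.

It remains to fold the chain of blocks into a square. Use coordinates (row, column), with rows numbered downwards, and consider a path in three parts:

- It descends through $(-j,-1)$ for odd $j$ and $(-j,-2)$ for even $j$, as $j$ decreases to 1.
- It climbs through $(-j,j)$ for $0\le j\le d$.
- It descends through $(j-d,d+1)$ for odd $j\ge1$ and $(j-d,d+2)$ for even $j\ge2$.

Only consecutive cells of this path touch. Its translates by multiples of $(-8,4)$ do not touch one another, as one sees by comparing either columns or the sums of row and column.

Let the wires of a bus follow consecutive translates from a common row to a common row, raising the level at each cell. Their lengths are equal, so they form a new bus carrying the same numbers. Choose both descents long enough to clear the adjoining blocks, and then choose $d$ so that these blocks lie side by side.

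This arranges the blocks in a band of bounded height. A plain descent starts a new band, and the mirror image of the path reverses its direction. Use $O(\sqrt n)$ bands of $O(\sqrt n)$ blocks each. Whitening marked pixels preserves the grading. ∎

### 4.3 The memory

```
#.......#...#...#      level D-1
.##.rrr..#.#...#.      level D
...#..o.#...#.#..      level D+1
.......ppp.qqq...      level D
......#...##.....      level D+1
```
**Fig. 3** The memory. All symbols other than dots are black pixels

The top row is the output bus of the program, and $o$ is the output cell. The figure is graded. The middle cells of the triples $p,q,r$ have $2n_d+n_v=1,3,2$ respectively, so none is a source.

Write the static values on the bus as $\sqrt2\,\Gamma(U_0,U_1,U_2,U_3)$, where $\Gamma$ is a positive constant times $e^{2\tau}$. Write the three amplitudes as $\Gamma p,\Gamma q,\Gamma r$.

From left to right, the five cells of the third row have

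$$\sqrt2\,\bar v/\Gamma=\sqrt2U_0+r,\quad(p-\kappa r)^+,\quad(U_1-3p)^+,\quad(U_2-3q)^+,\quad U_3+q.$$

The isolated cell in the last row has $\sqrt2\,\bar v/\Gamma=p$. The run of length two there has $J_1=\Gamma(p+q)$ and $J_2=-\kappa\Gamma q$. Equation 6 gives

$$\bar v_2=\Gamma(p-2q)^+,\qquad\sqrt2\,\bar v_1=\Gamma\big(p+q+(p-2q)^+\big).$$

Substituting in Eq. 7 and using $\Gamma'=2\Gamma$, we obtain

$$\begin{aligned}p'&=q+(p-2q)^+-3(U_1-3p)^++(p-\kappa r)^+,\\q'&=p-2(p-2q)^+-3(U_2-3q)^++U_3,\\r'&=\sqrt2U_0-r-\kappa(p-\kappa r)^+.\end{aligned}\tag{13}$$

The system is reflected at zero and starts at the origin.

## 5 Storing a truth table in the threshold

While $p\le\kappa r$, the first two equations of Eq. 13 form a closed planar system. We study that system first.

A *control* is a continuous, nonnegative, piecewise-linear function $(U_1,U_2,U_3)$ on a bounded interval. It has rational vertices and vanishes at both ends. Its *time map* sends the initial value of $(p,q)$ to the final value. Call a map of the quadrant *attainable* if it is a locally uniform limit of time maps. Attainable maps are closed under composition and locally uniform limits.

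**Lemma 4** *The map $(p,q)\mapsto(\varphi(p),\varphi(p))$, where $\varphi(p)=5(1-|p-2|)^+$, is attainable.*

*Proof* The uncontrolled flow for any time is attainable. So are the operations

$$p\mapsto(p-a)^+,\qquad q\mapsto(q-a)^+,\qquad q\mapsto q+a\qquad(a>0).$$

For these, use a triangular pulse of area $a/3$ in $U_1$ or $U_2$, or of area $a$ in $U_3$, and let its width tend to zero. Since $-3(U_1-3p)^+=-3U_1+O(p)$, and likewise for $q$, Eq. 8 shows that all terms except the pulse have a vanishing effect. Letting $a\to\infty$, we can also reset either coordinate to zero.

For small $s>0$, perform the following steps.

1. Reset $q$ to zero and add 1.
2. Flow for time $s$. At $q=1$ we have $q'=2-|p-2|$, so $q$ becomes $1+s(2-|p-2|)+O(s^2)$.
3. Reset $p$ and subtract $1+s$ from $q$. This gives $(0,q_0)$, with $q_0=s(1-|p-2|)^++O(s^2)$.
4. Flow for the time $s'$ defined by $s\sinh s'=5$. The solution stays in $p\le2q$ and ends at $(q_0\sinh s',q_0\cosh s')$.

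The formulas in steps 2 and 3 use the original value of $p$. The result is $(\varphi(p),\varphi(p))+O(s)$, locally uniformly. ∎

**Lemma 5** *For each $n$ there are a time $T$ and a program of $O(n)$ instructions, mapping $(\tau,1,\rho)$ to $(U_0,\dots,U_3)$, with the following property. For every $F$ there is a $\theta\in[0,1]$ such that, for every $\sigma$, the solution of Eq. 13 has $\max(p(T),r(T))>0$ and*

$$p(T)\ge10^6\,r(T)\ \text{ if }F(\sigma)=1,\qquad p(T)\le r(T)\ \text{ if }F(\sigma)=-1.$$

*Proof* We choose three controls, all independent of $n$.

*Loading.* Adding 4 to $q$ and flowing for unit time takes the origin to a point with $p=4\sinh1>3$. Hence some control $L$, of duration $T_L$, takes the origin to a point with $p>3$. Choose an integer $C_0$ such that $C_0\rho(0)$ bounds all components of $L$.

Apply $\min(L,C_0\rho(\theta))$, taken componentwise, from the origin. The endpoint $X_0(\theta)$ is continuous in $\theta$. Its first coordinate exceeds 3 at $\theta=0$ and is zero at $\theta=1$. Choose $B\ge6$ so that all these endpoints lie in $[0,B]^2$.

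*Shifting.* By Lemma 4, choose a control $V$, of duration $P$, whose time map $\Pi$ is within 1 of $(\varphi(p),\varphi(p))$ in each coordinate on $[0,B]^2$. This square is invariant under $\Pi$. Let $p_k(\theta)$ be the first coordinate of $\Pi^k(X_0(\theta))$, and put

$$K_{-1}=[1,1.8],\qquad K_1=[2.2,3].$$

Suppose that $p_k$ covers $[1,3]$ on a closed interval of parameters. For either sign, it maps some closed subinterval exactly onto $K_{\pm1}$. The values of $\varphi$ at the ends of $K_{\pm1}$ are 0 and 4. Therefore $p_{k+1}$ covers $[1,3]$ on that subinterval.

Since $p_0$ covers $[1,3]$, induction gives for every $F$ a parameter $\theta$ such that

$$p_k(\theta)\in K_{F(\sigma)}\qquad\text{whenever }k=\sum_{i=1}^n2^{i-1}\sigma_i.\tag{14}$$

*Reading.* Let $U_0$ be a constant integer larger than $B+1$. Take it also larger than every value of $p$ reached during loading, or during $V$ from a point of $[0,B]^2$. Choose an integer $T_*$ with

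$$0.1\,e^{T_*/2}\ge10^6\sqrt2\,U_0.$$

Choose $0<\eta\le0.1$ so that the uncontrolled planar flow from $[0,\eta]^2$ keeps $p\le1$ for time $T_*$. This is possible because the origin is an equilibrium.

Finally, let $W$ consist of two short pulses whose time map is within $\eta$ of $(p,q)\mapsto((p-2)^+,0)$ on $[0,B]^2$. Take them short enough to keep $p\le B+1$, and call the total duration $T_W$.

*The schedule.* For $k$ as in Eq. 14, apply no control until $\tau_k=1+(2^n-k)P$. Then load, apply $V$ exactly $k$ times, apply $W$, and wait for time $T_*$. The total duration

$$T=1+2^nP+T_L+T_W+T_*$$

does not depend on $k$.

Before loading, $p=q=0$. As long as $p\le\kappa r$, we have $r=\sqrt2U_0(1-e^{-\tau})$. For $\tau\ge1$ this gives $\kappa r>U_0$ and $r>1$. Thus the planar system is exact until the end of $W$.

If $F(\sigma)=-1$, the state after $W$ lies in $[0,\eta]^2$. The planar system remains exact, and $p(T)\le1\le r(T)$.

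If $F(\sigma)=1$, then $p\ge0.1$ after $W$. During the wait, Eq. 13 gives $p'\ge\max(q,p-q)\ge p/2$, while $r\le\sqrt2U_0$ always. Hence $p(T)>0$ and $p(T)\ge10^6r(T)$.

*The program.* Extend $L$ and $W$ by zero, and $V$ periodically. The schedule is

$$\min\{L(\tau-\tau_k),C_0\rho\}+V\big(\min\{(\tau-\tau_k-T_L)^+,kP\}\big)+W(\tau-\tau_0-T_L).$$

Horner's rule computes $k$ and $2^n$ in $O(n)$ instructions. Minima, absolute values, $L$ and $W$ each require a bounded number.

Choose a uniform rational grid $s_j\in[0,P)$, of spacing $d\le P/2$, containing the vertices of $V$ modulo $P$. Then $V(s)$ is a fixed rational combination of the functions

$$\big(1-\operatorname{dist}(s-s_j,P\mathbb Z)/d\big)^+.$$

For $0\le s\le2^nP$, start with $t=s+P-s_j$. Replace $t$ by $|t-2^iP|$ for $i=n,n-1,\dots,0$. These replacements preserve the distance to $P\mathbb Z$ and end with $t\in[0,P]$, where that distance is $\min(t,P-t)$. The numbers $2^iP$ come from repeated halving. Altogether, $O(n)$ instructions and a bounded number of registers suffice. ∎

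## 6 The steady-state output

The reduced system describes only a transient. We must show that its answer survives when the cells saturate.

*Proof of Theorem 1* Join Fig. 1, the drawing of the program in Lemma 5, and Fig. 3, and pad with white pixels. This gives graded images $u^\sigma$ of the required size. Choose one $\theta$ for each $F$ by Lemma 5, and define $\delta$ as in Lemma 2. There are finitely many pairs $(F,\sigma)$. It therefore suffices to prove the assertion for each pair when $\varepsilon$ is small enough.

Let $m_p,m_r$ be the amplitudes at slow time $T$, and put $m_*=\max(m_p,m_r)>0$. Define $t_2$ by

$$\delta\varepsilon^De^{\lambda t_2}m_*=1.3.$$

Then $t_2-t_1\to\infty$ and $t_2-t_1=O(\log(1/\varepsilon))$. Since $1.3\sqrt2<2$, Lemma 2(b) shows that neither triple reaches 2 before $t_2$. At that time their states are

$$1.3(m_p/m_*)\mathbf e+o(1)\qquad\text{and}\qquad1.3(m_r/m_*)\mathbf e+o(1).$$

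On $[t_1,t_2]$ we have $\xi_o=O(\varepsilon)$ and

$$\dot v_o=-(2+\sqrt2)v_o+2v_o^++m_p-\kappa m_r+o(1).$$

This equation is contracting, and $v_o$ is bounded. Hence $\xi_o(t_2)$ has the sign of $m_p-\kappa m_r$.

From now on we use the exact Eq. 5. Any black cell with $\xi_i>1.2$ keeps that property, because $\dot\xi_i\ge1.2-O(\varepsilon)$ at $\xi_i=1.2$. Number the cells of each triple from the left. The output cell obeys

$$\dot\xi_o=-\xi_o+2h(\xi_o)+\varepsilon\big[h(\xi_{p_1})+h(\xi_{r_2})-\nu h(\xi_{r_3})\big]+\beta_o,\tag{15}$$

where $\beta_o\le0$ and $\beta_o=o(\varepsilon)$.

*Case $F(\sigma)=-1$.* At time $t_2$ the state lies in

$$\{\xi_{r_3}>1.2,\ \xi_o<0\}.$$

This set is forward invariant, since at $\xi_o=0$ Eq. 15 gives $\dot\xi_o\le\varepsilon(4-1.2\nu)<0$. Thus $y_o=-1$ from then on.

*Case $F(\sigma)=1$.* Now $\xi_o(t_2)>0$, and $\xi_{p_1}>1.2$ from $t_2$ on. The largest value of $\xi^+$ on $r$ is at most $2\cdot10^{-6}$ at time $t_2$. Its derivative is at most three times its value plus $O(\varepsilon)$. It therefore stays below $0.02$ until $t_2+3$.

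During this interval, $\xi_o=O(\varepsilon)$ and Eq. 15 gives $\dot\xi_o\ge\xi_o+\varepsilon$. Hence

$$\xi_o(t_2+3)\ge(e^3-1)\varepsilon>9\varepsilon.$$

At all times $\dot\xi_o\ge-\xi_o+2h(\xi_o)-8\varepsilon$, because $2\nu<8$. The right side is positive on $[9\varepsilon,3]$. The state thus enters the forward invariant set $\{\xi_o>3\}$, where $y_o=1$.

In both cases the state enters an open trapping set in finite time. The inequalities that make this set invariant are strict, as are those that keep white cells saturated. They survive a small change of all eleven weights. Continuous dependence up to the entrance time, for the finitely many $\sigma$, proves the last assertion. ∎

**Remark** The same capacity is obtained with the other common initial condition, $x(0)=u$. Keep the feedback weights, replace $b_i$ by $-a_i-b_i$ for $i\le4$, and take $b_5=3$ and $I=-4+(6+\theta)\delta$. White cells again stay saturated, and $\xi=1-x$ satisfies Eq. 5 on the black cells. The output changes sign, which does not matter because $F$ is arbitrary.

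## References

Chua LO, Yang L (1988) Cellular neural networks: theory. IEEE Trans Circuits Syst 35:1257–1272

Crounse KR, Chua LO (1995) The CNN universal machine is as universal as a Turing machine. Memorandum UCB/ERL M95/29, University of California, Berkeley

Dogaru R, Crounse KR, Chua LO (1997) The pyramidal universal cell: a new approach for computation in cellular neural networks. Memorandum UCB/ERL M97/41, University of California, Berkeley

Güzeliş C, Karamahmut S, Genç İ (1999) A recurrent perceptron learning algorithm for cellular neural networks. ARI 51:296–309

Koiran P, Sontag ED (1998) Vapnik–Chervonenkis dimension of recurrent neural networks. Discrete Appl Math 86:63–79

Magnussen H, Nossek JA (1994) A geometric approach to properties of the discrete-time cellular neural network. IEEE Trans Circuits Syst I 41:625–634

Siegelmann HT, Sontag ED (1994) Analog computation via neural networks. Theor Comput Sci 131:331–360

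Šíma J, Orponen P (2003a) Continuous-time symmetric Hopfield nets are computationally universal. Neural Comput 15:693–733

Šíma J, Orponen P (2003b) Exponential transients in continuous-time Liapunov systems. Theor Comput Sci 306:353–372

Telgarsky M (2016) Benefits of depth in neural networks. In: Proc 29th Conference on Learning Theory, pp 1517–1539

Utschick W, Nossek JA (1994) Computational learning theory applied to discrete-time cellular neural networks. In: Proc 3rd IEEE International Workshop on Cellular Neural Networks and their Applications, Rome, pp 159–164

Vilasís-Cardona X, Vinyoles-Serra M (2005) On cellular neural network learning. In: Proc European Conference on Circuit Theory and Design
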